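\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The Exact Approximability of Additive Envy\\ in Fixed-Order Contiguous Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items on a path are to be divided among $n$ agents with additive valuations, so that the bundles are contiguous and appear in a prescribed order. Deciding whether such an allocation can be envy-free up to one item (EF1) is known to be NP-complete. We ask how little envy can be achieved in polynomial time when an allocation with little envy is promised to exist.
If some allocation keeps every agent's envy within an $\varepsilon$ fraction of her total value, then a greedy rule achieves the fraction $(1+\varepsilon)/2$. We prove that this is optimal. For every rational $\varepsilon\in(0,1)$, achieving anything strictly smaller is NP-hard, and for $\varepsilon=0$, achieving any constant below $1/2$ is NP-hard.
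For binary valuations in which each agent values at most $a$ items, and for all constants $k\ge1$ and $a\ge k+2$, the promise of an EF$k$ allocation lets us compute an EF$\lfloor (a+k)/2\rfloor$ allocation, and improving this by one item is NP-hard. The existence of an EF1 allocation for such valuations is decidable in polynomial time if $a\le2$ and NP-complete if $a\ge3$.
Finally, when an envy-free allocation is promised, envy ratio $n-1$ is achievable, while $n^{1-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$.
All lower bounds hold for binary valuations in which each item is valued by a single agent, even if the algorithm may cut items.
\end{abstract}

\section{Introduction}
Suppose that the running order of a festival has been announced, but the changeover times have not. Each performer will be on stage once and has her own opinion about which hours are valuable. The organizer has reason to believe that some choice of changeover times leaves almost no envy among the performers. How close to such a schedule can the organizer get with a reasonable amount of computation?

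This is a problem of fair division with contiguous bundles. When the order of the bundles is free, strong guarantees are available. A divisible resource has an \emph{envy-free (EF)} contiguous division~\cite{Stromquist,Su}, and indivisible items have a contiguous allocation that is \emph{envy-free up to one item (EF1)}~\cite{Igarashi}. A prescribed order destroys both guarantees, so the best attainable level of fairness depends on the instance.

Kawase, Roy, and Sanpui~\cite{KRS} studied this \emph{fixed-order setting} for indivisible items. They gave polynomial-time algorithms for utilitarian and egalitarian welfare, proportionality, equitability, and maximin shares. Envy was the exception: deciding whether an EF1 allocation exists is NP-complete. Their theorem leaves room for a very good approximation. For example, one might hope to find an EF2 allocation whenever an EF1 allocation exists.

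This paper determines how much of a promised bound on envy can be recovered in polynomial time. One cannot do better than a rule that ignores how the agents value their own bundles, and only limits how they value the bundles of others.

\subsection{Our results}
Throughout, valuations are additive and bundles must follow the prescribed order. The \emph{relative envy} of an allocation is the largest envy of an agent, measured as a fraction of her value for all items.

In Section~\ref{sec:alg}, we give the algorithms, which are simple. If relative envy $\varepsilon$ is attainable, a greedy rule attains $(1+\varepsilon)/2$. If valuations are binary, each agent values at most $a$ items, and an EF$k$ allocation exists, the same rule finds an EF$\lfloor(a+k)/2\rfloor$ allocation.

Our main contribution, in Section~\ref{sec:hard}, is a reduction that matches both bounds with no slack. This holds for every rational $\varepsilon\in(0,1)$, and for all constants $k\ge1$ and $a\ge k+2$. At $\varepsilon=0$, the reduction excludes every constant below $1/2$. It follows that, for $k\ge1$, deciding the existence of an EF$k$ allocation for these binary valuations is polynomial when $a\le k+1$ and NP-complete otherwise.

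The reduction has two further consequences. First, relative envy within any constant $\delta>0$ of the optimum can be found in $2^{O(n)}\mathrm{poly}$ time, but under the Exponential Time Hypothesis (ETH) the lower bounds above persist for $2^{o(n)}\mathrm{poly}$ time. Second, when an EF allocation is promised, the best envy ratio achievable in polynomial time has exponent $1$ in $n$, unless $\mathrm{P}=\mathrm{NP}$. Table~\ref{tbl:summary} lists the bounds.

\begin{table}[htb]
\centering
\caption{Envy in the fixed-order setting. Here $\delta>0$ is an arbitrarily small constant. The lower bounds hold for binary valuations in which each item is valued by one agent, even if items may be cut.}\label{tbl:summary}
\smallskip
\small
\begin{tabular}{llll}
\toprule
promise & polynomial time & NP-hard & Theorems\\\midrule
relative envy $\varepsilon\in(0,1)\cap\mathbb{Q}$ & $\le(1+\varepsilon)/2$ & $<(1+\varepsilon)/2$ & \ref{thm:greedy}, \ref{thm:relative}\\
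EF & relative envy $1/2$ & $1/2-\delta$ & \ref{thm:greedy}, \ref{thm:relative}\\
EF$k$ (binary, $k\ge1$, $a\ge k+2$) & EF$\lfloor\frac{a+k}{2}\rfloor$ & EF$(\lfloor\frac{a+k}{2}\rfloor-1)$ & \ref{thm:greedy}, \ref{thm:EFk}\\
EF & envy ratio $n-1$ & $n^{1-\delta}$ & \ref{thm:ratio}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Two earlier results are closest to ours. Goldberg, Hollender, and Suksompong~\cite{GHS} proved that it is NP-hard to decide whether a cake has an envy-free contiguous division in a given order. Their hardness extends to relative envy bounded by a sufficiently small constant. We raise the inapproximability to the optimal constant $1/2$, and determine the threshold under weaker promises as well. Kawase et al.~\cite[Theorem~6]{KRS} proved the NP-hardness of EF1 in the fixed-order setting, using binary valuations in which some agents value an unbounded number of items. We borrow two ideas from their reduction. A literal agent tolerates a valuable bundle in a clause gadget only if she does well in her variable gadget, and auxiliary agents keep the gadgets apart. Our gadgets, and the argument that holds the auxiliary agents in place, are different.

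For a cake with a free order, relative envy $1/3$~\cite{GHS} and even $1/4+o(1)$~\cite{BK} can be achieved in polynomial time, as can envy ratio $2+o(1)$~\cite{ABKR}. Achieving a suitable inverse-polynomial relative envy is PPAD-complete~\cite{KRS26}. Our results show that none of these three approximation guarantees carries over to a prescribed order unless $\mathrm{P}=\mathrm{NP}$, even if that order is known to admit an envy-free division.

For indivisible items with a free order, see Bil\`o et al.~\cite{Bilo} and Igarashi~\cite{Igarashi}. Marenco and Tetzlaff~\cite{MT} showed that an EF contiguous allocation exists whenever each item is valued by at most one agent. Thus all of our hard instances have an EF allocation in some order. Equitability behaves differently from envy-freeness, as an equitable division of a cake exists in every order~\cite{CDP}. The sparsity parameters that we use appear in~\cite{Misra,KRS}.

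\section{Preliminaries}
There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and items $M=\{g_1,\dots,g_m\}$, each numbered from left to right. Agent $i$ has an additive valuation $v_i\colon 2^M\to\mathbb{Z}_+$ with $v_i(M)>0$. An instance is \emph{binary} if every item has value $0$ or $1$ to every agent. It is \emph{$(a,b)$-sparse} if no agent values more than $a$ items and no item is valued by more than $b$ agents.

We identify $g_j$ with the interval $[j-1,j]$ and spread its value uniformly over that interval. A \emph{division} is given by real numbers $0=c_0\le c_1\le\dots\le c_n=m$, and it gives agent $i$ the bundle $A_i=[c_{i-1},c_i]$. We call $c_1,\dots,c_{n-1}$ the \emph{cuts}. Cuts with different indices are counted separately, even if they coincide. An \emph{allocation} is a division whose cuts are integers. Thus our allocations are the order-consistent contiguous allocations of~\cite{KRS}, and divisions model a cake with piecewise constant valuations. Bundles may be empty.

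The \emph{envy} of agent $i$ is $e_i=\max_{j\in N}v_i(A_j)-v_i(A_i)$. The \emph{relative envy} of a division is $\max_i e_i/v_i(M)$, and the division is \emph{EF} if this is $0$. Its \emph{envy ratio} is the least $\alpha\ge1$ with $v_i(A_j)\le\alpha\, v_i(A_i)$ for all $i,j$, or $\infty$ if there is none. An allocation is \emph{EF$k$} if each agent's envy toward each other bundle disappears after removing at most $k$ items from that bundle. In a binary instance, this means that $e_i\le k$ for all $i$.

We use the NP-hardness of 3SAT~\cite{GJ}. We also use the fact that, under ETH, 3SAT with $\mu$ clauses cannot be solved in $2^{o(\mu)}$ time~\cite{IPZ}.

\section{Algorithms}\label{sec:alg}
A small example shows why guarantees must be relative to a promise.

\begin{example}
Let $n=m=2$. Agent $1$ values only $g_2$, and agent $2$ values only $g_1$. If $c_1\le1$, then agent $2$ holds everything that agent $1$ values. If $c_1\ge1$, the roles are reversed. Hence every division has relative envy $1$.
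\end{example}

\subsection{A greedy algorithm}
Given numbers $\lambda_1,\dots,\lambda_n\ge0$, call a division \emph{capped} if $v_i(A_j)\le\lambda_i$ for all $i\ne j$. In a capped division, $e_i\le\lambda_i$ for every $i$. Algorithm~\ref{alg:greedy} looks for a capped allocation by letting each agent in turn take as much as the others permit. It is a moving-knife procedure in the spirit of~\cite{DS,GHS}.

\begin{algorithm}[H]
\caption{Greedy search for a capped allocation}\label{alg:greedy}
$c_0\gets0$\;
\For{$j\gets1$ \KwTo $n$}{
  $c_j\gets$ the largest integer $c\in[c_{j-1},m]$ with $v_i([c_{j-1},c])\le\lambda_i$ for all $i\neq j$\;
}
\lIf{$c_n=m$}{\Return $(c_0,\dots,c_n)$}
\Return ``no capped allocation exists''\;
\end{algorithm}

Suppose that a capped allocation $(c_0^*,\dots,c_n^*)$ exists. Then $c_j\ge c_j^*$ for every $j$, by induction. Indeed, either $c_j^*\le c_{j-1}$, or $[c_{j-1},c_j^*]\subseteq[c_{j-1}^*,c_j^*]$ and $c_j^*$ is a candidate for $c_j$. Hence the algorithm succeeds.

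Dropping the word ``integer'' gives the same conclusion for divisions. For rational caps, each $c_j$ is then $m$ or is obtained from $c_{j-1}$ by solving a linear equation whose coefficients have polynomial size. So all cuts have polynomial size.

It remains to choose the caps. In any division and for $j\ne i$, we have $v_i(A_j)-v_i(A_i)\le e_i$ and $v_i(A_j)+v_i(A_i)\le v_i(M)$. Therefore
\[
v_i(A_j)\le\frac{v_i(M)+e_i}{2}.
\]
A division with relative envy at most $\varepsilon$ is thus capped for $\lambda_i=(1+\varepsilon)v_i(M)/2$. Likewise, an EF$k$ allocation of a binary $(a,b)$-sparse instance is capped for $\lambda_i=\lfloor(a+k)/2\rfloor$. This proves the following theorem.

\begin{theorem}\label{thm:greedy}
The following tasks can be performed in polynomial time.
\begin{enumerate}
\item Given a rational $\varepsilon\ge0$ and an instance that has an allocation with relative envy at most $\varepsilon$, find an allocation with relative envy at most $(1+\varepsilon)/2$. The same holds with divisions in place of allocations.
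\item Given $k$ and a binary $(a,b)$-sparse instance that has an EF$k$ allocation, find an EF$\lfloor(a+k)/2\rfloor$ allocation.
\end{enumerate}
\end{theorem}

\subsection{A parameterized algorithm}
With exponential time, the standard technique of guessing rounded utilities gets close to the optimum. Fix an integer $d\ge1$. For every $z\in\{0,\dots,d\}^n$ and $y\in\{0,\dots,d+1\}$, we test whether some allocation satisfies
\[
v_j(A_j)\ge \frac{z_j}{d}\,v_j(M)\quad\text{and}\quad v_i(A_j)\le\frac{z_i+y}{d}\,v_i(M)\qquad\text{for all } j \text{ and all } i\ne j.
\]
Each condition concerns a single bundle. Hence the test takes polynomial time, using a table that records which prefixes of the path can be allocated to which prefixes of the agents, as in~\cite[Section~3.1]{KRS}.

An allocation that passes the test has relative envy at most $y/d$. An allocation with the minimum relative envy $\varepsilon^*$ passes it for $z_i=\lfloor d\,v_i(A_i)/v_i(M)\rfloor$ and $y=\lceil d\varepsilon^*\rceil+1$. Taking the smallest successful $y$ gives relative envy at most $\varepsilon^*+2/d$.

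\begin{theorem}\label{thm:fpt}
For every fixed $\delta>0$, an allocation whose relative envy exceeds the minimum over all allocations by at most $\delta$ can be found in time $2^{O(n)}$ times a polynomial in the input size.
\end{theorem}

\section{Hardness of Approximation}\label{sec:hard}
We now show that Theorem~\ref{thm:greedy} cannot be improved. The following observation explains the main obstacle.

\begin{proposition}
Every instance has a division in which $e_i\le v_i(M)/2$ for all agents but at most one.
\end{proposition}
\begin{proof}
For each $i<n$, choose a point that splits the path into two parts of equal value to $i$. Use these $n-1$ points, sorted, as the cuts. Every bundle lies on one side of each point.
\end{proof}

So a single well-placed cut protects an agent from envy above one half, and there is only one cut too few to protect everybody. A lower bound above $1/2$ must get all of its force from this one missing cut.

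The reduction has two parts. The \emph{core} encodes a formula, assuming that certain agents, called guards, stay in their places. The \emph{frame} uses the missing cut to keep them there.

\subsection{Big sets and small sets}
The construction has integer parameters $p$ and $q$. Each agent $i$ values a \emph{big set} $B_i$ of $p$ items and a \emph{small set} $S_i$ of $q$ items. There are two variants.
\begin{itemize}
\item In the \emph{plain variant}, $p>q\ge1$ and agents value nothing else.
\item In the \emph{token variant}, $p=q\ge2$ and some agents value one more item, called their \emph{token}.
\end{itemize}
We describe both at once; tokens are omitted in the plain variant. All these items are distinct, and each has value $1$ to its agent and $0$ to all others.

A \emph{zone} is a set of consecutive items. A cut is \emph{inside} a zone if it lies in the interior of the corresponding interval. The \emph{span} of a set of items is the smallest zone containing it.

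\paragraph{Analyzing a division.}
A \emph{foothold} of agent $i$ is a point that is interior both to her bundle and to an item of $B_i\cup S_i$. An agent with a foothold is \emph{served}. If $t$ is a foothold of $i$, then exactly $i-1$ cuts lie to the left of $t$ and exactly $n-i$ lie to its right.

A division is \emph{tolerable} if every unserved agent has a cut inside the span of her big set. If a division is not tolerable, some agent receives no value except possibly from her token, while another bundle contains her entire big set. Her envy is at least $p$ in the plain variant, and at least $p-1$ in the token variant.

\paragraph{Building an allocation.}
A \emph{reservation} assigns a possibly empty zone to each agent, such that the nonempty zones are disjoint and follow the order of the agents. We extend it to an allocation by attaching each maximal run of unreserved items to an adjacent reserved zone. Agent $i$ is \emph{content} with a reservation if one of the following holds.
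\begin{itemize}
\item[(C1)] Her zone contains $B_i$, and she has no token.
\item[(C2)] Her zone contains $S_i$. If she has a token, then two nonempty reserved zones lie between the token and the span of $B_i$.
\item[(C3)] The items of $B_i\cup S_i$ lie in the zones of pairwise different other agents. In the token variant, she has a token and it lies in her zone.
\end{itemize}

\begin{lemma}\label{lem:content}
If every agent is content with a reservation, then every agent has envy at most $p-q$ in its extension.
\end{lemma}
\begin{proof}
Under (C1), the agent receives at least $p$ and values any other bundle at most $q$. Under (C2), she receives at least $q$. No other bundle contains an item of $S_i$, or both her token and an item of $B_i$, so she values it at most $p$. Under (C3), she values any other bundle at most $1$. This is at most $p-q$ in the plain variant, and she receives value $1$ in the token variant.
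\end{proof}

\subsection{The core}
Let $\varphi$ be a 3SAT formula with $\mu\ge1$ clauses of three literals each. We may assume that every variable occurs both positively and negatively. For each occurrence of a literal we create ten \emph{literal agents}, each with a token. A literal agent belongs to the gadget of her variable, which contains her small set and her token. Her big set lies in the gadget of her clause.

Intuitively, the agents of a true literal receive their small sets. The agents of a false literal do not, so their items must be scattered over many bundles. This takes many cuts, and we must prevent those cuts from being used elsewhere. The following device does so.

A \emph{crew} $K$ is a sequence of consecutive agents without tokens. Its \emph{depot} $D(K)$ is a zone consisting of the members' big sets, one after another in the order of the members. Now take a list of $s$ items and one or two crews with $s$ members each. Their \emph{site} for this list is a zone consisting of $s$ consecutive \emph{slots}. The $j$th slot consists of the $j$th item of the list, followed by the small set of the $j$th member of each crew. When we form a list from several sets, we list one set after another, in the order of their agents.

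\paragraph{Variable gadgets.}
For a variable $x$, let $X$ and $\overline X$ be the literal agents of its positive and negative occurrences. The gadget has two crews $E$ and $F$, of sizes $q|\overline X|$ and $q|X|$. Its agents are ordered as
\[
E,\ X,\ \overline X,\ F.
\]
Let $W_E$ be the site of $E$ for the small sets of $\overline X$, and let $W_F$ be the site of $F$ for the small sets of $X$. Let $T(X)$ and $T(\overline X)$ consist of the tokens of $X$ and $\overline X$, in the order of their agents. These zones are arranged as in the top row of Table~\ref{tbl:var}.

\begin{table}[htb]
\centering
\caption{The zones of a variable gadget from left to right, and the agents who reserve them.}\label{tbl:var}
\smallskip
\begin{tabular}{l|cccccc}
\toprule
 & $D(E)$ & $T(X)$ & $W_E$ & $W_F$ & $T(\overline X)$ & $D(F)$\\\midrule
$x$ true & & & $E$ & $X$ & $\overline X$ & $F$\\
$x$ false & $E$ & $X$ & $\overline X$ & $F$ & & \\
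\bottomrule
\end{tabular}
\end{table}

\paragraph{Clause gadgets.}
The gadget of a clause $\ell_1\vee\ell_2\vee\ell_3$ has four crews of size $10p$ each, ordered as
\[
K_1,\ K_2,\ K_3,\ K_4.
\]
For $h\in\{1,2,3\}$, it has a site $W_h$ for the big sets of the ten agents of the occurrence $\ell_h$. The site $W_1$ belongs to $K_2$, the site $W_3$ belongs to $K_3$, and the site $W_2$ belongs to both $K_1$ and $K_4$. Sites and depots are arranged as in the top row of Table~\ref{tbl:clause}.

\begin{table}[htb]
\centering
\caption{The zones of a clause gadget from left to right, and the crews that reserve them.}\label{tbl:clause}
\smallskip
\begin{tabular}{l|ccccccc}
\toprule
 & $D(K_1)$ & $W_1$ & $D(K_3)$ & $W_2$ & $D(K_2)$ & $W_3$ & $D(K_4)$\\\midrule
$\ell_1$ chosen & & & & $K_1$ & $K_2$ & $K_3$ & $K_4$\\
$\ell_2$ chosen & $K_1$ & $K_2$ & & & & $K_3$ & $K_4$\\
$\ell_3$ chosen & $K_1$ & $K_2$ & $K_3$ & $K_4$ & & & \\
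\bottomrule
\end{tabular}
\end{table}

\paragraph{Guards.}
Each gadget gets two \emph{guards} of its own, who have no tokens. One comes immediately before the agents of the gadget, and her small set is a zone immediately before its items. The other is placed symmetrically after the gadget. The big sets of the guards will be placed later.

The \emph{core} is the concatenation of all gadgets with their guards, using the same order of gadgets for agents and for items. We call literal agents and crew members \emph{inner agents}. Their number is
\[
f=30\mu+30q\mu+40p\mu\le100p\mu,
\]
and the core has at most $8\mu$ guards. The big sets of the inner agents have pairwise disjoint spans. The next two lemmas apply to any instance in which the agents of the core are consecutive and its items form a zone.

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then the agents of the core can reserve zones within the core so that all of them are content.
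\end{lemma}
\begin{proof}
Fix a satisfying assignment and choose a true literal in each clause. Each guard reserves her small set. The inner agents follow the corresponding rows of Tables~\ref{tbl:var} and~\ref{tbl:clause}, read as follows.
\begin{itemize}
\item A crew member reserves her big set if her crew is at its depot, and her slot if it is at its site.
\item A literal agent at a site reserves the $q$ consecutive slots that contain her small set. Otherwise she reserves her token, or nothing in the plain variant.
\end{itemize}
Every row lists the groups in their prescribed order, so this is a reservation.

Guards and crew members satisfy (C1) or (C2). An agent of a true literal satisfies (C2), since her token and her big set lie in different gadgets and are separated by the zones of two guards. Now consider an agent of a false literal. The site containing her small set is reserved slot by slot by a crew. So is the site containing her big set, because her literal was not chosen. Hence she satisfies (C3).
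\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that, in some division, every guard of the core has a foothold in her small set, and every unserved inner agent has a cut inside the span of her big set. Then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
The bundle of a literal agent lies between the footholds of the guards of her variable gadget. So if she is served, her foothold is in her small set. The agents of $X$ precede those of $\overline X$, whereas their small sets lie to the right of those of $\overline X$. Hence $X$ and $\overline X$ cannot both contain a served agent. Set $x$ to true exactly when $X$ contains one. Then the literal of every served literal agent is true. It remains to find a served literal agent for each clause.

Fix a clause gadget and put $s=10p$. Call a site \emph{occupied} if a member of one of its crews has a foothold in it. If $K_1$ occupies $W_2$, then the later crew $K_2$ cannot occupy the earlier site $W_1$. If $K_4$ occupies $W_2$, then the earlier crew $K_3$ cannot occupy the later site $W_3$. Thus some site $W_h$ is unoccupied.

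Exactly $4s+1$ cuts lie between the footholds of the two guards. We charge at least $s-2$ of them to each crew $K$. Let $u$ and $u'$ be the first and last members of $K$ with a foothold in $D(K)$, and let $J=\{u,u+1,\dots,u'\}$. If there is no such member, let $J=\emptyset$. We charge the following cuts.
\begin{enumerate}
\item If $J\neq\emptyset$, we charge the $|J|-1$ cuts $c_u,\dots,c_{u'-1}$. They lie inside the zone $B_u\cup\dots\cup B_{u'}$.
\item For each unserved member $i\notin J$, we charge a cut inside the zone $B_i$.
\item Every served member $i\notin J$ has a foothold in the site of $K$. For each of them except the last, we charge $c_i$. This cut lies between two such footholds, and hence inside an occupied site.
\end{enumerate}
This makes at least $s-2$ charges for $K$.

No cut is charged twice, even across crews. The zones in the first two cases are pairwise disjoint parts of depots, and they are disjoint from all sites. The cuts in the third case are indexed by distinct agents. Moreover, no charged cut is inside $W_h$. Therefore at most $4s+1-4(s-2)=9$ cuts are inside $W_h$.

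The ten agents of $\ell_h$ have big sets with disjoint spans in $W_h$. One of these spans has no cut inside, so its agent is served.
\end{proof}

\subsection{The frame}
We complete the instance with three groups of agents.
\begin{itemize}
\item There are $f+1$ \emph{watchers}, each with a token.
\item There are $(f+1)(p+q)$ \emph{leading guards}, without tokens. From now on, ``guard'' refers to both leading guards and guards of the core. Let $\gamma$ be the total number of guards.
\item There are $\gamma$ \emph{anchors}, without tokens.
\end{itemize}
The agents are ordered as
\[
\text{leading guards},\quad\text{agents of the core},\quad\text{watchers},\quad\text{anchors}.
\]
Thus the first $\gamma+f$ agents are the guards and the inner agents. The items are ordered as
\[
L,\quad W_0,\quad\text{items of the core},\quad T,\quad Z,\quad R,
\]
where the new zones are as follows.
\begin{itemize}
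\item $L$ consists of the big sets of the anchors, one after another.
\item $W_0$ has one slot for each leading guard. List the items of $B_w$ and then those of $S_w$, for each watcher $w$ in order. The $j$th slot consists of the $j$th item of this list and the small set of the $j$th leading guard.
\item $T$ consists of the tokens of the watchers, and $Z$ consists of the small sets of the anchors, both in the order of their agents.
\item $R$ consists of the big sets of all guards, one after another.
\end{itemize}
The instance has $n=2\gamma+2f+1=O(p^2\mu)$ agents and at most $(p+q+1)n$ items. The spans of all $n$ big sets are pairwise disjoint.

Intuitively, each unserved guard needs a cut in $R$, which pulls an anchor away from her small set. That anchor needs a cut in $L$, which pulls away one more agent from the start of the order. This exchange breaks even, so it can release only an initial segment of the agents. The watchers prevent that segment from reaching the core.

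\begin{lemma}\label{lem:frame}
In every tolerable division, every guard of the core has a foothold in her small set.
\end{lemma}
\begin{proof}
Since the spans of the big sets are disjoint, different unserved agents need different cuts. There are only $n-1$ cuts, so some agent is served. For the same reason, the following holds.
\begin{itemize}
\item[$(*)$] If $t$ is a foothold of agent $i$, then at most $i-1$ unserved agents have their big sets entirely to the left of $t$, and at most $n-i$ have them entirely to the right of $t$.
\end{itemize}

\emph{Step 1: no foothold lies in $R$.}
Such a foothold would belong to a guard $i\le\gamma+f$. The bundles of all watchers and anchors would then lie in $R$, so these $\gamma+f+1$ agents would be unserved. Their big sets lie to the left of $R$, contradicting $(*)$.

\emph{Step 2: if $U$ guards are unserved, then at least $U$ anchors are unserved.}
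Let $j$ be the last served agent. By Step~1, her foothold is to the left of $R$, so $(*)$ gives $n-j\ge U$. Hence the last $U$ agents are unserved. They are anchors because $U\le\gamma$.

From now on, $U$ is the number of unserved guards and $i$ is the first served agent.

\emph{Step 3: $i$ is neither an anchor nor a watcher.}
Otherwise all guards and inner agents are unserved. By Step~2, so are all anchors. Thus the last served agent is a watcher $w$, and her foothold $t$ lies in $W_0$. Let $r$ be the number of watchers after her, so that $n-w=r+\gamma$. These $r$ watchers, the $\gamma$ guards, and the $f\ge1$ inner agents are all unserved, and their big sets lie to the right of $t$. This contradicts $(*)$.

\emph{Step 4: $i$ is not an agent of the core.}
Otherwise, by Step~1, her foothold $t$ lies in the core. The bundles of the watchers lie to the right of $t$, while their big and small sets lie in $W_0$. So all $f+1$ watchers are unserved. Counting them and the anchors from Step~2, we obtain $i-1\ge U+f+1$ from $(*)$. On the other hand, every agent before $i$ is an unserved guard or an inner agent, so $i-1\le U+f$. This is a contradiction.

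Therefore $i$ is a leading guard, and her foothold lies to the right of $L$. By Step~2 and $(*)$, we have $U\le i-1$. The $i-1$ agents before her are unserved leading guards, so no other guard is unserved. Hence every guard of the core is served. By Step~1, her foothold is in her small set.
\end{proof}

\subsection{Thresholds for additive envy}
Suppose that $\varphi$ is satisfiable, and take the reservation of Lemma~\ref{lem:complete}. Let each leading guard reserve her slot, each watcher her token (if any), and each anchor her small set. These zones follow the order of the agents. Leading guards and anchors satisfy (C2), and watchers satisfy (C3). By Lemma~\ref{lem:content}, some allocation keeps every agent's envy at most $p-q$.

Conversely, if a tolerable division exists, then Lemmas~\ref{lem:frame} and~\ref{lem:sound} show that $\varphi$ is satisfiable. So if $\varphi$ is unsatisfiable, every division has an agent with envy at least $p$ in the plain variant, and at least $p-1$ in the token variant. The construction takes polynomial time, which proves our main theorem.

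\begin{theorem}\label{thm:gap}
The following problems are NP-hard for binary instances in which each item is valued by exactly one agent.
\begin{enumerate}
\item Fix integers $p>q\ge1$, and let every agent value exactly $p+q$ items. Distinguish instances with an EF$(p-q)$ allocation from instances in which every division leaves some agent with envy at least $p$.
\item Fix an integer $p\ge2$, and let every agent value $2p$ or $2p+1$ items. Distinguish instances with an EF allocation from instances in which every division leaves some agent with envy at least $p-1$.
\end{enumerate}
\end{theorem}

Envy can be evaluated in polynomial time. Hence an algorithm that beats these bounds whenever the promised allocation exists would distinguish the two cases.

For a rational $\varepsilon\in(0,1)$, choose $p>q\ge1$ with $(p-q)/(p+q)=\varepsilon$. Then $p/(p+q)=(1+\varepsilon)/2$. For $\varepsilon=0$, use the second part of the theorem, noting that $(p-1)/(2p+1)$ tends to $1/2$. We obtain the counterpart of the first part of Theorem~\ref{thm:greedy}.

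\begin{theorem}\label{thm:relative}
Fix a rational $\varepsilon\in(0,1)$. Given an instance that has an allocation with relative envy at most $\varepsilon$, it is NP-hard to find a division with relative envy less than $(1+\varepsilon)/2$. For every fixed $\delta\in(0,1/2)$, given an instance that has an EF allocation, it is NP-hard to find a division with relative envy at most $1/2-\delta$. Both statements hold for binary $(a,1)$-sparse instances, where $a$ depends only on $\varepsilon$ or $\delta$.
\end{theorem}

Next, let $k\ge1$ and $a\ge k+2$. Put $p=\lfloor(a+k)/2\rfloor$ and $q=p-k$. Then $p>q\ge1$ and $p+q\le a$, so Theorem~\ref{thm:gap} also matches the second part of Theorem~\ref{thm:greedy}.

\begin{theorem}\label{thm:EFk}
Fix integers $k\ge1$ and $a\ge k+2$. For binary $(a,1)$-sparse instances, it is NP-hard to distinguish those with an EF$k$ allocation from those with no EF$(\lfloor(a+k)/2\rfloor-1)$ allocation.
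\end{theorem}

In particular, unless $\mathrm{P}=\mathrm{NP}$, there is no constant $k$ for which an EF$k$ allocation can be found in polynomial time whenever an EF1 allocation exists. We can also classify the exact problem.

\begin{corollary}
Fix positive integers $k$, $a$, and $b$. Deciding whether a binary $(a,b)$-sparse instance has an EF$k$ allocation is in $\mathrm{P}$ if $a\le k+1$, and is NP-complete otherwise.
\end{corollary}
\begin{proof}
If $a\le k+1$, run Algorithm~\ref{alg:greedy} with all caps equal to $\lfloor(a+k)/2\rfloor\le k$. Any allocation that it returns is EF$k$, and it returns one whenever an EF$k$ allocation exists. If $a\ge k+2$, then $\lfloor(a+k)/2\rfloor-1\ge k$, so Theorem~\ref{thm:EFk} gives NP-hardness. Membership in NP is clear.
\end{proof}

For fixed $p$ and $q$, our instances have $O(\mu)$ agents and items. Thus the exponential dependence on $n$ in Theorem~\ref{thm:fpt} is needed even to beat the greedy rule.

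\begin{corollary}
Under ETH, none of the problems in Theorems~\ref{thm:gap}--\ref{thm:EFk} can be solved in time $2^{o(n)}$ times a polynomial in the input size.
\end{corollary}

\subsection{The envy ratio}
A finite envy ratio forces every agent to receive positive value. This makes the frame unnecessary, and the number of agents becomes linear in $p$.

\begin{theorem}\label{thm:ratio}
Given an instance that has an EF allocation, an allocation with envy ratio at most $n-1$ can be found in polynomial time. For every fixed $\delta\in(0,1)$, finding a division with envy ratio at most $n^{1-\delta}$ under the same promise is NP-hard, even for binary instances in which each item is valued by exactly one agent.
\end{theorem}
\begin{proof}
An EF allocation is proportional, that is, $v_i(A_i)\ge v_i(M)/n$ for all $i$. Kawase et al.~\cite[Theorem~4]{KRS} find a proportional allocation in the prescribed order in polynomial time whenever one exists. In such an allocation, $v_i(A_j)\le v_i(M)-v_i(A_i)\le(n-1)v_i(A_i)$ for all $j\ne i$.

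For the lower bound, put $p=q=(108\mu)^{\lceil1/\delta\rceil}$ and take the core of the token variant as the entire instance. The guards value only their small sets. The instance has polynomial size, and $n\le108p\mu\le p^{1+\delta}$, so $n^{1-\delta}<p$.

If $\varphi$ is satisfiable, Lemmas~\ref{lem:complete} and~\ref{lem:content} give an EF allocation; their proofs are unaffected by the absence of the guards' big sets. Conversely, consider a division with envy ratio less than $p$. Every agent receives positive value, so every guard has a foothold in her small set. An unserved inner agent receives value at most $1$. Hence no bundle contains her whole big set, and some cut lies inside its span. By Lemma~\ref{lem:sound}, $\varphi$ is satisfiable.
\end{proof}

\section{Concluding remarks}
We determined how well additive envy can be approximated when contiguous bundles must follow a prescribed order. A promise of relative envy $\varepsilon$ yields $(1+\varepsilon)/2$ in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, this is best possible for every rational $\varepsilon\in(0,1)$, and the constant $1/2$ is best possible for $\varepsilon=0$. For binary sparse instances with an EF$k$ promise, $k\ge1$, the threshold is exact to the item.

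Two questions remain. Theorem~\ref{thm:ratio} fixes the exponent of the envy ratio, but does not decide whether ratio $o(n)$ is achievable in polynomial time. Also, our lower bounds require the output to respect the given order. If an algorithm is told an order that admits an envy-free division but may output a division in any order, we do not know whether that information helps.

\end{document}
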